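# The Polynomial-Time Reward–Variance Trade-off in Population Estimation with Correlated Gaussian Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

In optimize-and-estimate bandits, one batch of arms must both earn reward and support an estimate of the population total. Entropy regularization was proposed for this task because the variance depends on joint inclusion probabilities, which appear too hard to optimize. We determine how hard they are, for a single period with a known Gaussian reward model, in the worst case over its correlations.

Suppose that pulls have a price, and that some design with given inclusion probabilities is promised to reach a given variance. We give a formula for the least weighted sum of regret and squared error that polynomial time can guarantee. A new, exactly unbiased sampling method attains it. For any fixed list of arm types, no efficient strategy improves on it by a constant per arm unless NP = RP, even if the strategy is adaptive, nonlinear or biased. Under a fixed budget, a maximum-entropy design that ignores all correlations is optimal in the same sense, even over populations where some design has zero variance and nearly the greedy reward.

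## 1 Introduction

An agency that audits tax returns wants to recover revenue, and it also needs an unbiased estimate of total misreporting. Henderson et al. [15] formalized this as the optimize-and-estimate structured bandit. The natural objective is expected reward minus a multiple of the estimator's variance.

Chugg, Henderson, Goldin and Ho [6] argue that this objective is intractable, because the variance involves the probabilities with which pairs of arms are sampled together. They replace the variance with an entropy or KL penalty. Their argument is informal, and it leaves open how much the replacement gives up. The stakes can be large. When a model's errors are correlated, a well-chosen batch can make them cancel, and an accurate estimate may then cost almost no reward.

We ask how much of this benefit an efficient algorithm can collect. We study one period and give the algorithm the true Gaussian reward model, so the only obstacle is computation. Our lower bounds are worst-case over the correlations, hold up to an arbitrarily small constant per arm, and assume NP ≠ RP. Our contributions are the following.

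(i) When pulls have a price, we find the exact polynomial-time value of the promise that a good design exists, for every fixed list of arm types, inclusion probabilities and promised variance (Theorems 1 and 2). The optimal method uses random weights of both signs. Designs that use nonnegative weights, such as inverse propensities, cannot in general match it in polynomial time.

(ii) We show that it is NP-hard to tell whether a tiny fraction of the arms reveals the total exactly, or no strategy at any budget does appreciably better than simple random sampling (Theorem 3).

(iii) We prove the intractability asserted in [6], for correlated errors and in a sharp form. Under a fixed budget, the best polynomial-time guarantee comes from choosing inclusion probabilities by a square-root rule and then maximizing the entropy of the batch (Theorem 4).

### 1.1 Related Work

Averaging the sampling variance over a model is standard in survey design [16]. For independent errors, Godambe and Joshi [9] bound this average below in terms of first-order inclusion probabilities. Aronow and Lopatto [1] give a minimax counterpart for bounded outcomes. With correlated errors the bound fails, and balanced sampling [7, 13] and the Gram–Schmidt Walk [12] exploit the kind of cancellation that defeats it. Theorems 3 and 4 restore it as a bound on efficient algorithms.

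The closest hardness results are those of Zhang [23] and Rao and Zhang [19], which build on [4]. They show that it is NP-hard to separate perfect covariate balance from an unspecified constant imbalance. There the assignment probabilities and the weights are fixed in advance. Here the algorithm chooses the sample size, the probabilities and the estimator, and we identify the exact threshold.

Our results resemble approximation resistance [14] and the approximation curve for Max-Cut [18]. The reduction starts from smooth Label Cover [17]. Its linear consistency constraints, Berry–Esseen test and two-threshold decoding come from Guruswami et al. [10] and Briët, Regev and Saket [3]. We add a test that couples several sampling rates, and a covariance that turns the test into a bound on every estimator.

Our algorithm follows a Gaussian draw with independent rounding, as in Feige and Langberg [8]. Semidefinite rounding has also been used for experimental design [2]. In our method the Gaussian draw sets the estimator's weights as well as the sampling probabilities.

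## 2 Problem Setting

### 2.1 Optimize-and-estimate bandits with correlated errors

We receive a set $X$ of $N$ arms with rewards $r(x)$. A model supplies predictions $\hat\varphi(x)\in[0,1]$ and a covariance matrix $\Sigma$ for the errors $\xi=r-\hat\varphi$. These inputs are rational, and $\sigma_x^2=\Sigma_{xx}>0$.

**Assumption 1.** The errors satisfy $\xi\sim\mathcal N(0,\Sigma)$.

We pull a set $S\subseteq X$ and estimate $\mathrm{Pop}=\sum_x r(x)$. As in the objective of [6], a batch is scored by its predicted reward, $\mathrm{Rew}(S)=\sum_{x\in S}\hat\varphi(x)$.

### 2.2 Strategies for Population Estimation

A *strategy* pulls arms, possibly at random and in response to earlier rewards, and outputs any estimate $\widehat{\mathrm{Pop}}$. It is *unbiased* if the estimate averages to $\mathrm{Pop}$ over the strategy's own randomness, for every fixed reward vector. This property does not depend on the model being right.

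A *design* is a distribution for $S$ that does not depend on the rewards. Its inclusion probabilities are $\pi(x)=\mathbb P(x\in S)$. A *linear strategy* draws $S$ and weights $w\in\mathbb R^X$ supported on $S$, both independently of the rewards, and outputs

$$\widehat{\mathrm{Pop}}_w=\sum_{x\in X}\hat\varphi(x)+\sum_{x\in S}w_x\big(r(x)-\hat\varphi(x)\big).$$

It is unbiased if $\mathbb Ew=\mathbf 1$. The doubly-robust (DR) estimator takes $w_x=\mathbf 1_{x\in S}/\pi(x)$.

### 2.3 Variance

Let $\mathrm{MSE}=\mathbb E(\widehat{\mathrm{Pop}}-\mathrm{Pop})^2$, averaged over both the strategy and the model. For an unbiased strategy this is the average sampling variance. Define

$$Q(w)=(w-\mathbf 1)^\top\Sigma\,(w-\mathbf 1),\qquad V(S)=\min_{\operatorname{supp}w\subseteq S}Q(w).$$

A linear strategy has $\mathrm{MSE}=\mathbb E\,Q(w)$. Other strategies are covered by the following standard fact (compare [22]).

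**Lemma 1.** *Every strategy has $\mathrm{MSE}\ge\mathbb E\,V(S)$.*

All proofs are in the appendices. Normality of the errors is needed only to cover nonlinear and adaptive strategies. Our bounds for linear strategies hold for any errors with mean zero and covariance $\Sigma$.

## 3 Methods

### 3.1 Optimization Objective

Fix $\beta>0$. Under a **fixed budget** $|S|\le K$, the goal is to maximize

$$\Phi=\mathbb E\,\mathrm{Rew}(S)-\beta\,\mathrm{MSE}.$$

For a design with the DR estimator, this is the objective of [6] with the variance averaged over the model.

We also study its Lagrangian form, in which each pull has a **price** $\nu\ge0$. The goal is then to minimize regret plus error:

$$\mathrm{Loss}=\sum_x(\hat\varphi(x)-\nu)_+-\mathbb E\sum_{x\in S}(\hat\varphi(x)-\nu)+\beta\,\mathrm{MSE}.$$

Put $\Delta_x=(\nu-\hat\varphi(x))_+$. Then

$$\mathrm{Loss}\ge\mathbb E\sum_{x\in S}\Delta_x+\beta\,\mathrm{MSE},\tag{1}$$

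with equality if all arms with $\Delta_x=0$ are pulled.

### 3.2 Maximum-Entropy Sampling

A simple approach ignores the correlations and uses the Godambe–Joshi expression

$$\mathrm{GJ}(\pi)=\sum_x\sigma_x^2\Big(\frac1{\pi(x)}-1\Big)$$

in place of the variance. With $\Pi_K=\{\pi\in(0,1]^X:\sum_x\pi(x)=K\}$, define the *first-order value*

$$\Phi^\circ=\max_{\pi\in\Pi_K}\Big\{\sum_x\pi(x)\hat\varphi(x)-\beta\,\mathrm{GJ}(\pi)\Big\}.$$

This is the classical Neyman allocation problem with costs. Its solution is $\pi^\circ(x)=\min\{1,\sigma_x\sqrt{\beta/\Delta_x}\}$, with $\nu$ chosen so that the probabilities sum to $K$.

Among designs of size $K$ with given inclusion probabilities, entropy is maximized by conditional Poisson sampling. Its parameters can be computed to any precision in polynomial time [21]. Given the parameters, a recursion draws the sample and computes the exact inclusion probabilities [5]. The next bound follows from Hájek's work [11].

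**Proposition 1.** *Let $\pi\in\Pi_K$ and $d=\sum_x\pi(x)(1-\pi(x))$. Under the maximum-entropy design, the DR estimator has $\mathrm{MSE}\le(1+o(1))\,\mathrm{GJ}(\pi)$ as $d\to\infty$, uniformly in $\pi$ and $\Sigma$.*

### 3.3 Gaussian-Weighted Sampling

We now try to use the correlations. Let $p\in(0,1)^X$ be known inclusion probabilities, chosen for example by entropy regularization. An instance satisfies the **promise $(p,v)$** if some design with inclusion probabilities $p$ gives the DR estimator $\mathrm{MSE}\le vN$. The design itself is unknown.

Put $a_x=\sqrt{1/p(x)-1}$, and define

$$\psi_x(y)=\inf_{0<f\le1}\Big\{\Delta_xf+\beta\sigma_x^2y^2\Big(\frac1f-1\Big)\Big\}=\Delta_x-\Big(\sqrt{\Delta_x}-\sqrt\beta\,\sigma_x|y|\Big)_+^2.\tag{2}$$

This is the least cost of giving arm $x$ an average weight of $y$ by an independent coin toss. With $Z$ a standard normal variable, let

$$\Gamma(p,v)=\min_{t\ge0}\Big\{\beta vt^2+\frac1N\sum_x\mathbb E\,\psi_x(1+ta_xZ)\Big\}.\tag{3}$$

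The value at $t=0$ is $\Gamma^\circ=\frac1N\sum_x\psi_x(1)$, the first-order loss per arm. The minimum exists because the expression is continuous and its lower limit as $t\to\infty$ is at least $\Gamma^\circ$.

> **Algorithm 1: Gaussian-Weighted Sampling**
>
> 1. Find $C\succeq0$ with $C_{xx}=a_x^2$ that minimizes $\operatorname{tr}(\Sigma C)$.
> 2. Choose $t$ to minimize (3), with $\operatorname{tr}(\Sigma C)/N$ in place of $v$.
> 3. Draw $G\sim\mathcal N(0,C)$ and set $W=\mathbf 1+tG$.
> 4. Set $f_x=\min\{1,\sigma_x|W_x|\sqrt{\beta/\Delta_x}\}$, with $f_x=1$ if $\Delta_x=0$.
> 5. Pull each arm $x$ independently with probability $f_x$.
> 6. Return $\widehat{\mathrm{Pop}}_w$, where $w_x=W_x/f_x$ on the pulled arms.

The random weights $W$ vary in directions where the model expects little error. Arms whose weight comes out small can then be pulled rarely.

**Theorem 1 (Upper bound).** *Fix $\beta>0$, $\nu\ge0$ and $\varepsilon>0$. Algorithm 1 is unbiased, and under the promise $(p,v)$ it has $\mathrm{Loss}\le N\,\Gamma(p,v)$. A finite-precision version runs in polynomial time, remains exactly unbiased, and has $\mathrm{Loss}\le N(\Gamma(p,v)+\varepsilon)$ under the promise.*

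## 4 Hardness Bounds

Our main result is that (3) cannot be improved. A *type* is a rational triple $(\mu_j,\sigma_j^2,p_j)\in[0,1]\times(0,\infty)\times(0,1)$, giving an arm's prediction, variance and promised inclusion probability. If each of $J$ types makes up a fraction $1/J$ of the arms, then $\Gamma$ and $\Gamma^\circ$ depend on neither $N$ nor the correlations. Types may be repeated, so any rational frequencies are allowed.

**Theorem 2 (Matching lower bound).** *Fix a list of $J$ types and rational numbers $v\ge0$ and $\beta,\bar\nu,\varepsilon>0$. There is a polynomial-time map from Boolean formulas to instances in which these types are equally frequent, with the following properties.*

- ***Yes.** If the formula is satisfiable, the promise $(p,v)$ holds, by a design of fixed size.*
- ***No.** Otherwise, for every price $\nu\in[0,\bar\nu]$:*
  - *(a) every strategy has $\mathrm{Loss}\ge N(\Gamma(p,v)-\varepsilon)$;*
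  - *(b) every linear strategy with nonnegative weights has $\mathrm{Loss}\ge N(\Gamma^\circ-\varepsilon)$.*

*Consequently, for a fixed rational price and unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time strategy has $\mathrm{Loss}\le N(\Gamma(p,v)-2\varepsilon)$ on all such instances that satisfy the promise. For linear strategies with nonnegative weights, the same holds with $\Gamma^\circ$ in place of $\Gamma(p,v)$.*

A single $t$ in (3) has to serve all arms. If the probabilities $p$ are spread over many scales, any $t$ suits only a few arms, and $\Gamma$ approaches $\Gamma^\circ$. This gives a bound that holds at all budgets at once.

**Theorem 3 (Random sampling is hard to beat).** *For every fixed $\varepsilon\in(0,1/2)$, it is NP-hard to distinguish the following cases, given $\Sigma$ with unit diagonal.*

- ***Yes.** Some design of fixed size at most $\varepsilon N$ gives the DR estimator $\mathrm{MSE}=0$.*
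- ***No.** For every $K$, every strategy that pulls at most $K$ arms on average has*
$$\mathrm{MSE}\ge\frac{N^2}{K+\varepsilon N}-N.$$

For comparison, simple random sampling of $K$ arms has $\mathrm{MSE}\le\frac N{N-1}\big(\frac{N^2}K-N\big)$ for every such $\Sigma$.

Finally, we return to the fixed budget. Let $\mathrm{Rew}^*=\max_{|S|\le K}\mathrm{Rew}(S)$ be the greedy reward.

**Theorem 4 (Maximum entropy is optimal in polynomial time).** *Fix a finite list of rational pairs $(\mu_i,\sigma_i^2)\in[0,1]\times(0,\infty)$ and rational numbers $k\in(0,1)$ and $\beta,\varepsilon>0$. There is a polynomial-time map from Boolean formulas to fixed-budget instances in which these pairs are equally frequent and $k\le K/N\le k+\varepsilon$, with the following properties.*

- ***Yes.** If the formula is satisfiable, some design of size $K$ with the DR estimator has $\mathrm{MSE}=0$ and $\Phi\ge\mathrm{Rew}^*-\varepsilon N$.*
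- ***No.** Otherwise, every strategy has $\Phi\le\Phi^\circ+\varepsilon N$.*

*Unless $\mathrm{NP}=\mathrm{RP}$, no randomized polynomial-time strategy achieves $\Phi^\circ+2\varepsilon N$ on all the Yes instances. The maximum-entropy design with probabilities $\pi^\circ$ achieves $\Phi^\circ-o(N)$ on all instances of both kinds.*

The gap here is linear in $N$, since $\mathrm{Rew}^*-\Phi^\circ\ge\beta N(N/K-1)\min_i\sigma_i^2$.

## 5 Consequences

**A good equal-probability design can be used without being found.** Algorithm 1 never constructs the promised design. For identical arms that are not all worth pulling, it still gains whenever that design beats the Godambe–Joshi expression.

**Proposition 2.** *Suppose all arms have the same type $(\mu,\sigma^2,p)$, and $\Delta>\beta\sigma^2$. Then $\Gamma(p,v)<\Gamma^\circ$ if and only if $v<\sigma^2(1/p-1)$.*

**Inverse propensity weights can be computationally suboptimal.** Take identical arms with $\beta=\sigma=1$, $\Delta=4$ and $v=0$. The promised design has loss $4p$ per arm, which is close to zero for small $p$. By Theorem 2(b), an efficient design with the DR estimator cannot guarantee a constant less than $\Gamma^\circ=3$ unless NP = RP. Algorithm 1 guarantees less than $2.72$, as one sees by evaluating (3) at $ta_x=0.8$.

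**Entropy has a precise role.** In Theorem 4, the inclusion probabilities come from the square-root rule, and entropy selects the joint distribution of the batch. In the worst case, no efficient use of the correlations improves on this by a constant per arm.

## 6 Conclusion

For a known Gaussian reward model, we found the worst-case polynomial-time trade-off between reward and estimation error. With priced pulls it is given by (3) and attained by an unbiased method. With a fixed budget, the existence of a nearly free, error-free design does not let an efficient algorithm beat maximum-entropy sampling.

The hard instances have very large constants, and structured covariances may be much easier. Algorithm 1 also has a random batch size. We do not determine the exact value of each individual promise $(p,v)$ under a fixed budget.

## Appendix A. Details on the Reduction

We construct a subspace $L$. In the Yes case it contains the centered weights of a design. In the No case all of its vectors look locally Gaussian.

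**Smooth Label Cover.** An instance is a regular graph $(\mathcal V,\mathcal E)$ with a map $\rho_{e,u}:[\ell]\to[\ell']$ for each edge $e$ and endpoint $u$. A labeling $i:\mathcal V\to[\ell]$ satisfies $e=uu'$ if $\rho_{e,u}(i(u))=\rho_{e,u'}(i(u'))$. We use the following result of [10], as stated in [3, Theorem 2.1 of the arXiv version].

> For all $\zeta,\gamma>0$ there are constants $\ell,\ell'$, and a constant $b$ depending only on $\zeta$, such that it is NP-hard to distinguish instances where some labeling satisfies every edge (Yes) from those where every labeling satisfies less than a fraction $\zeta$ of the edges (No). The instances have three properties.
>
> 1. For every vertex $u$ and labels $i\ne i'$, at most a fraction $\gamma$ of the edges $e$ at $u$ have $\rho_{e,u}(i)=\rho_{e,u}(i')$.
> 2. Every fiber of every $\rho_{e,u}$ has at most $b$ elements.
> 3. For every $\delta>0$, any $\delta|\mathcal V|$ vertices span at least $(\delta^2/2)|\mathcal E|$ edges.

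**The subspace.** Let $q$ be a common denominator of $p_1,\dots,p_J$, and put $a_j^2=1/p_j-1$. A *cluster* is a tuple
$$\omega=(u,j,\tau_1,\dots,\tau_\ell),$$
where $u\in\mathcal V$, $j\in[J]$ is its type, and each $\tau_i$ is a permutation of $[q]$. Write $A_i=\tau_i([p_jq])$, and let $\Omega$ be the set of clusters.

The clusters with a given pair $(u,j)$ form a *cell*. All cells have the same constant size. For a uniformly random cluster in a cell, the $A_i$ are independent uniform subsets of $[q]$ of size $p_jq$.

Consider arrays $c=(c_{u,i})$ of vectors in $\mathbb R^q$, each with coordinate sum zero. Call $c$ *consistent* if

$$\sum_{i:\,\rho_{e,u}(i)=z}c_{u,i}=\sum_{i:\,\rho_{e,u'}(i)=z}c_{u',i}\qquad\text{for all }e=uu'\in\mathcal E,\ z\in[\ell'].\tag{4}$$

Let $L\subseteq\mathbb R^\Omega$ consist of the vectors

$$U(\omega)=\frac1{p_j}\sum_{i=1}^\ell\langle c_{u,i},\mathbf 1_{A_i}\rangle$$

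with $c$ consistent. The orthogonal projection $P$ onto $L^\perp$ is rational and computable in polynomial time.

**Lemma 2.** *For every $\delta>0$ there are $\zeta,\gamma>0$ with the following properties.*

1. *In the Yes case there are sets $\Omega_1,\dots,\Omega_q\subseteq\Omega$ such that each cluster of type $j$ lies in exactly $p_jq$ of them. Each $\Omega_s$ contains a fraction $p_j$ of the clusters of type $j$, and the vector $\omega\mapsto\mathbf 1_{\omega\in\Omega_s}/p_j-1$ lies in $L$.*
2. *In the No case, for every $U\in L$ there are numbers $t_u\ge0$ such that $U$ has mean zero and variance $t_u^2a_j^2$ on each cell $(u,j)$. For all but a fraction $\delta$ of the vertices $u$, and for every $j$, the law of $U$ on that cell is within Kolmogorov distance $\delta$ of the law of $t_ua_jZ$.*

*Proof.* For part 1, let $i(\cdot)$ satisfy every edge, and put $\Omega_s=\{\omega:s\in A_{i(u)}\}$. The two counting claims follow from $|A_i|=p_jq$ and symmetry. Set $c_{u,i(u)}=e_s-\mathbf 1/q$, where $e_s$ is the $s$th basis vector, and set all other entries of $c$ to zero. This array is consistent and gives the required vector.

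For part 2, let $U$ come from a consistent array $c$. Put
$$\|c_u\|^2=\sum_i\|c_{u,i}\|^2,\qquad t_u^2=\frac q{q-1}\|c_u\|^2.$$
On the cell $(u,j)$, $U$ is the sum of the independent centered variables $Y_i=\langle c_{u,i},\mathbf 1_{A_i}-p_j\mathbf 1\rangle/p_j$. We have

$$\operatorname{Cov}(\mathbf 1_{A_i})=\frac q{q-1}p_j(1-p_j)\Big(I-\frac{\mathbf 1\mathbf 1^\top}q\Big),\qquad\|\mathbf 1_{A_i}-p_j\mathbf 1\|^2=qp_j(1-p_j).$$

Hence $U$ has variance $t_u^2a_j^2$, and $|Y_i|\le\sqrt q\,a_j\|c_{u,i}\|$.

Let $\theta=\delta/\sqrt q$. Call $u$ *peaked* if $c_u\ne0$ and $\max_i\|c_{u,i}\|\ge\theta\|c_u\|$. If $c_u=0$, the two laws in the statement coincide. If $c_u\ne0$ and $u$ is not peaked, then $|Y_i|\le\delta t_ua_j$ for all $i$. The Berry–Esseen theorem for independent summands holds with a constant below one [20], so the Kolmogorov distance is at most
$$\frac{\sum_i\mathbb E|Y_i|^3}{(t_ua_j)^3}\le\delta.$$

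It remains to show that at most a fraction $\delta$ of the vertices are peaked. Choose $\zeta=\delta^2\theta^4/64$, which fixes $b$, and then choose $\gamma=\delta^2\theta^4/(1024b^4)$. Suppose more than a fraction $\delta$ are peaked. For each peaked $u$, define

$$H_u=\Big\{i:\|c_{u,i}\|\ge\frac{\theta\|c_u\|}2\Big\},\qquad H'_u=\Big\{i:\|c_{u,i}\|\ge\frac{\theta\|c_u\|}{4b}\Big\}.$$

Then $1\le|H_u|\le4/\theta^2$ and $|H'_u|\le16b^2/\theta^2$.

By property 1, $\rho_{e,u}$ fails to be injective on $H'_u$ for at most a fraction $\gamma|H'_u|^2/2\le\delta^2/8$ of the edges at $u$. Summing over $u$, these failures affect at most $(\delta^2/4)|\mathcal E|$ edges. By property 3, at least $(\delta^2/4)|\mathcal E|$ edges therefore join two peaked vertices and are injective in this sense at both ends.

Take such an edge $e=uu'$, with $\|c_u\|\le\|c_{u'}\|$. Choose $i'$ with $\|c_{u',i'}\|\ge\theta\|c_{u'}\|$, and let $z=\rho_{e,u'}(i')$. All other labels in this fiber lie outside $H'_{u'}$, so the right side of (4) has norm at least $\frac34\theta\|c_{u'}\|$.

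On the left side of (4), the labels outside $H'_u$ contribute at most $\frac14\theta\|c_u\|$ in norm, and at most one label lies in $H'_u$. Such a label must therefore exist, and its vector has norm at least $\frac12\theta\|c_{u'}\|\ge\frac12\theta\|c_u\|$. It belongs to $H_u$. Thus some pair in $H_u\times H_{u'}$ satisfies $e$.

Label each peaked vertex independently and uniformly from $H_u$, and label the others arbitrarily. The expected fraction of satisfied edges is at least $(\delta^2/4)(\theta^4/16)=\zeta$. This contradicts the No case. ∎

## Appendix B. Omitted Proofs

### B.1 Proof of Lemma 1

Condition on the strategy's own randomness, and fix $A\subseteq X$. If the strategy pulls exactly $A$ on one reward vector, it behaves identically on any vector that agrees with it on $A$. So the event $\{S=A\}$ is determined by $\xi_A$, and on this event so is the estimate.

For Gaussian errors, $\operatorname{Var}(\mathrm{Pop}\mid\xi_A)$ is the constant $V(A)$. Hence

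$$\mathbb E\big[(\widehat{\mathrm{Pop}}-\mathrm{Pop})^2\mathbf 1_{S=A}\big]\ge\mathbb P(S=A)\,V(A).$$

Sum over $A$. ∎

### B.2 Proof of Proposition 1

Let $d_x=\pi(x)(1-\pi(x))$ and $\pi(x,z)=\mathbb P(x,z\in S)$. Hájek [11, Theorem 5.2] shows that conditional Poisson sampling satisfies
$$\pi(x)\pi(z)-\pi(x,z)=(1+o(1))\,\frac{d_xd_z}d$$
as $d\to\infty$, uniformly over $x\ne z$. Both sides vanish if either arm is pulled with certainty.

Put $y_x=\xi_x/\pi(x)$. For fixed rewards, the variance formula for designs of fixed size gives

$$\frac12\sum_{x\ne z}(y_x-y_z)^2\big(\pi(x)\pi(z)-\pi(x,z)\big)\le\frac{1+o(1)}{2d}\sum_{x,z}d_xd_z(y_x-y_z)^2\le(1+o(1))\sum_xd_xy_x^2.$$

The last sum has expectation $\mathrm{GJ}(\pi)$. ∎

### B.3 Proof of Theorem 1

Let $w^*$ be the DR weights of the promised design. The matrix $\operatorname{Cov}(w^*)$ has diagonal entries $a_x^2$, and $\operatorname{tr}(\Sigma\operatorname{Cov}(w^*))=\mathbb E\,Q(w^*)\le vN$. So the matrix found in step 1 has $\operatorname{tr}(\Sigma C)\le vN$.

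Given $W$, the algorithm's weights are independent, with means $W_x$ and variances $W_x^2(1/f_x-1)$. Therefore $\mathbb Ew=\mathbb EW=\mathbf 1$, which proves unbiasedness. Also,

$$\mathbb E\,Q(w)=t^2\operatorname{tr}(\Sigma C)+\sum_x\sigma_x^2\,\mathbb E\big[W_x^2(1/f_x-1)\big].$$

Equality holds in (1), and $f_x$ attains the infimum in (2) at $y=W_x$. Since $W_x$ has the law of $1+ta_xZ$,

$$\mathrm{Loss}=\beta t^2\operatorname{tr}(\Sigma C)+\sum_x\mathbb E\,\psi_x(1+ta_xZ)\le N\,\Gamma(p,v).$$

It remains to discretize. Each $\psi_x$ is Lipschitz, takes values in $[0,\nu]$, and is constant outside a bounded interval. So outside a range of $\log t$ of polynomial length, each expectation in (3) is within $\varepsilon/8$ of its limit at $0$ or at $\infty$. Each expectation is also $\nu$-Lipschitz in $\log t$, because centered normals with standard deviations $s\ge s'$ are within $\log(s/s')$ in total variation. Rounding $t$ down does not increase the quadratic term. It therefore suffices to search $0$ and a geometric grid of polynomial size.

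The semidefinite program is bounded and strictly feasible, so it can be solved to exponentially small error in polynomial time. Replace $G$ with a symmetric rational approximation whose mean squared error is exponentially small, and round each $f_x$ up to a nearby positive dyadic rational. With polynomially many bits, all these changes together cost at most $\varepsilon N$. Unbiasedness stays exact, since it needs only that $G$ is centered and that the weights use the actual probabilities $f_x$. ∎

### B.4 Proof of Theorem 2

Let $\eta>0$ be a small rational constant, and apply Lemma 2 with $\delta=\eta^2$. Constants in $O(\eta)$ depend only on the types, $\beta$ and $\bar\nu$.

**The instance.** Put $\kappa=v\big/\big(\frac1J\sum_ja_j^2\big)$. Choose a constant integer $m\ge2$ with $m\ge(\kappa+1/\eta)/(\eta\min_j\sigma_j^2)$. Replace each cluster with $m$ arms of its type, so that $N=m|\Omega|$.

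For $y\in\mathbb R^X$, let $\bar y\in\mathbb R^\Omega$ be its vector of cluster averages. Define $\Sigma$ by

$$y^\top\Sigma y=\sum_\omega\alpha_\omega\sum_{x\in\omega}(y_x-\bar y_\omega)^2+\kappa m\|\bar y\|^2+\frac m\eta\|P\bar y\|^2,\tag{5}$$

where

$$\alpha_\omega=\frac{m\sigma_\omega^2-\kappa-P_{\omega\omega}/\eta}{m-1}\ge(1-\eta)\sigma_\omega^2.$$

This matrix is rational and positive semidefinite. Its diagonal entry at $x\in\omega$ is $\alpha_\omega(1-1/m)+(\kappa+P_{\omega\omega}/\eta)/m=\sigma_\omega^2$, as required.

**The Yes case.** Choose $s\in[q]$ uniformly, and pull all arms in the clusters of $\Omega_s$. By Lemma 2, this design has fixed size and inclusion probabilities $p$. Its DR weights are constant on clusters, and $\bar w-\mathbf 1\in L$. Only the middle term of (5) survives, so
$$\mathrm{MSE}=\kappa N\cdot\frac1J\sum_ja_j^2=vN.$$

**The No case.** Fix any set $S$ and any $w$ supported on it, and let
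$$F(S,w)=\sum_{x\in S}\Delta_x+\beta Q(w).$$
By (1) and Lemma 1, it suffices to bound $F$ from below. Write $\bar w=\mathbf 1+U+D$ with $U\in L$ and $D\perp L$.

If $S$ contains a fraction $f>0$ of the cluster $\omega$, then Cauchy–Schwarz gives

$$\sum_{x\in\omega}(w_x-\bar w_\omega)^2\ge m\,\bar w_\omega^2\,(1/f-1).$$

By (2), this cluster's regret and its share of the first term of (5) contribute at least $(1-\eta)m\,\psi_\omega(\bar w_\omega)$ to $F$. The same is true when $f=0$, since then $\bar w_\omega=0$.

Each $\psi_\omega$ lies in $[0,\bar\nu]$ and has Lipschitz constant at most $\Lambda=2\sqrt{\beta\bar\nu}\max_j\sigma_j$. We also have
$$\Lambda|D_\omega|\le\frac{\beta}{2\eta}D_\omega^2+\frac{\eta\Lambda^2}{2\beta},\qquad\|U+D\|^2\ge\|U\|^2.$$
Combining these facts with (5) gives

$$\frac{F(S,w)}N\ge\frac1{|\Omega|}\sum_\omega\Big[\psi_\omega(1+U_\omega)+\beta\kappa U_\omega^2+\frac\beta{2\eta}D_\omega^2\Big]-O(\eta).\tag{6}$$

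Call a vertex *good* if the normal approximation of Lemma 2 holds there.

*Part (a).* Over the clusters of a vertex $u$, the average of $\beta\kappa U_\omega^2$ is exactly $\beta vt_u^2$. Each $\psi_j$ has total variation at most $2\bar\nu$. So at a good vertex, the average of the bracket in (6) is at least

$$\beta vt_u^2+\frac1J\sum_j\mathbb E\,\psi_j(1+t_ua_jZ)-2\bar\nu\delta\ \ge\ \Gamma(p,v)-2\bar\nu\delta.$$

The other vertices make up at most a fraction $\delta$, and their contributions are nonnegative. Since $\Gamma\le\bar\nu$, we obtain $F/N\ge\Gamma(p,v)-O(\eta)$.

*Part (b).* Suppose $w\ge0$, and consider a cell $(u,j)$ of a good vertex. If $t_ua_j\le\varepsilon/(2\Lambda)$, the first term of the bracket averages at least $\psi_j(1)-\varepsilon/2$ on the cell.

Otherwise, note that $U_\omega\le-2$ forces $D_\omega\ge1$, because $\bar w_\omega\ge0$. The last term of the bracket then averages at least

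$$\frac\beta{2\eta}\big(\mathbb P(Z\le-4\Lambda/\varepsilon)-\eta^2\big).$$

For small $\eta$, this exceeds $\bar\nu\ge\psi_j(1)$. Hence $F/N\ge\Gamma^\circ-\varepsilon/2-O(\eta)$.

Taking $\eta$ small enough proves both parts, for all $\nu\le\bar\nu$ at once.

**The consequence for algorithms.** Suppose a polynomial-time strategy has loss at most $N(\Gamma-2\varepsilon)$ on the Yes instances. Run it on simulated rewards. It reads polynomially many bits of them, and these bits can be sampled with exponentially small error in total variation.

For the resulting set $S$, compute the nonnegative number $\sum_{x\in S}\Delta_x+\beta V(S)$ exactly by linear algebra. Accept if it is below $N\Gamma'$, where $\Gamma'$ is a fixed rational in $(\Gamma-\frac32\varepsilon,\Gamma-\varepsilon)$.

A No instance is never accepted. By Lemma 1 and Markov's inequality, a Yes instance is accepted with probability at least a positive constant. Repetition gives $\mathrm{NP}=\mathrm{RP}$. For nonnegative weights, apply the same test to $F(S,w)$, with $\Gamma^\circ$ in place of $\Gamma$. ∎

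### B.5 Proof of Theorem 3

Take $J=\lceil8/\varepsilon\rceil$ and the types $(0,1,p_j)$ with $p_j=1/(1+4^j)$, so that $a_j=2^j$. Apply Theorem 2 with $v=0$, $\beta=1$, $\bar\nu\ge\varepsilon^{-2}$ and accuracy at most $\varepsilon/2$. In the Yes case, the design has no error and has size $\frac NJ\sum_jp_j\le\varepsilon N$.

For the No case, let $\nu=\lambda^2$ with $1\le\lambda\le1/\varepsilon$. Then $\psi(1)=2\lambda-1$. As a function of $|y|$, $\psi$ is concave, nondecreasing and zero at the origin. Hence
$$\psi(y)\ge\psi(1)\big(1-(1-|y|)_+\big).$$

For $s>0$, we claim that
$$\mathbb E\,(1-|1+sZ|)_+\le\tfrac12\min\{s,1/s\}.$$
The first bound holds because the integrand is at most $(-sZ)_+$. The second holds because $(1-|y|)_+$ has integral one and the density of $1+sZ$ is at most $1/(2s)$.

For every $t>0$, summing two geometric series gives $\sum_j\min\{t2^j,1/(t2^j)\}\le4$. Together with the trivial case $t=0$, this yields

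$$\Gamma(p,0)\ge(1-2/J)(2\lambda-1)\ge2\lambda-1-\lambda\varepsilon/2.$$

Fix $S$, and put $f=|S|/N$. We show that

$$\frac{V(S)}N\ge\frac1{f+\varepsilon}-1.\tag{7}$$

This is trivial if $f+\varepsilon\ge1$. Otherwise take $\lambda=1/(f+\varepsilon)$, and apply Theorem 2(a) to the strategy that pulls $S$ and uses the best weights. Since $\lambda^2f=\lambda-\lambda^2\varepsilon$,

$$\frac{V(S)}N\ge2\lambda-1-\frac{\lambda\varepsilon}2-\frac\varepsilon2-\lambda^2f=\lambda-1+\varepsilon\Big(\lambda^2-\frac\lambda2-\frac12\Big)\ge\lambda-1.$$

This proves (7). Lemma 1 and Jensen's inequality extend the bound to all strategies. ∎

### B.6 Proof of Theorem 4

Let $\eta>0$ be small. Repeat the list of pairs until it has $n\ge1/\eta$ entries. Let $R$ be the $N_0\times N_0$ matrix from B.5, with $\eta$ in place of $\varepsilon$. The size $K_0\le\eta N_0$ of its Yes design is known from the construction, whether or not the formula is satisfiable.

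Form $n$ independent blocks, where block $i$ has predictions $\mu_i$ and covariance $\sigma_i^2R$. Put
$$N=nN_0,\qquad h=\lceil kn\rceil,\qquad K=hN_0+(n-h)K_0.$$
Then $k'=K/N$ lies in $[k,k+2\eta]$, which is contained in $(0,1)$ for small $\eta$.

**The Yes case.** Pull all arms in the $h$ blocks with the largest predictions. Use the error-free design in each other block. The DR estimator has no error, and the reward is at least $\mathrm{Rew}^*-(K-hN_0)\ge\mathrm{Rew}^*-\eta N$.

**The No case.** By Lemma 1, it suffices to bound $\mathrm{Rew}(S)-\beta V(S)$ for each $S$. Adding arms cannot decrease this quantity, so assume $|S|=K$. Let $f_i$ be the fraction of block $i$ in $S$. By (7),

$$V(S)\ge N_0\sum_i\sigma_i^2\Big(\frac1{f_i+\eta}-1\Big).$$

Put $\eta'=\eta/k'$, and give the arms of block $i$ the probability $\pi_i=(1-\eta')f_i+\eta'k'$. Then $\pi\in\Pi_K$, $|\pi_i-f_i|\le\eta'$, and $\pi_i\ge(1-\eta')(f_i+\eta)$. It follows that

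$$V(S)\ge(1-\eta')\,\mathrm{GJ}(\pi)-\eta'\sum_x\sigma_x^2,\qquad\mathrm{Rew}(S)\le(1-\eta')\sum_x\pi(x)\hat\varphi(x)+2\eta'N.$$

Uniform probabilities show that $\Phi^\circ\ge-\beta(1/k'-1)\sum_x\sigma_x^2$. Therefore

$$\mathrm{Rew}(S)-\beta V(S)\le(1-\eta')\Phi^\circ+\eta'\Big(2N+\beta\sum_x\sigma_x^2\Big)\le\Phi^\circ+\frac\eta k\Big(2+\frac{\beta\max_i\sigma_i^2}k\Big)N.$$

Both cases follow for small enough $\eta$.

The consequence for algorithms follows as in B.4. We test the nonnegative quantity $N-\mathrm{Rew}(S)+\beta V(S)$, using that $|\Phi^\circ|=O(N)$ and that $\Phi^\circ$ can be computed to any precision.

Finally, $\pi^\circ$ is constant on blocks, and comparison with uniform probabilities gives $\mathrm{GJ}(\pi^\circ)=O(N)$. Since the number of blocks is fixed, $\pi^\circ$ is bounded below by a positive constant. Its average $k'$ is bounded away from one, so $d=\Omega(N)$. Proposition 1 now shows that the maximum-entropy design achieves $\Phi^\circ-o(N)$. ∎

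### B.7 Proof of Proposition 2

Put $a^2=1/p-1$ and $s=ta$. The expression in (3) becomes
$$\mathbb E\,\psi(1+sZ)+\beta vs^2/a^2.$$

Since $\Delta>\beta\sigma^2$, the function $\psi$ is quadratic near $1$, with leading coefficient $-\beta\sigma^2$. As $s\to0$, the expression therefore equals
$$\psi(1)+\beta s^2(v/a^2-\sigma^2)+o(s^2).$$
This gives $\Gamma<\Gamma^\circ$ when $v<\sigma^2a^2$.

Conversely,
$$\psi(y)+\beta\sigma^2y^2=\inf_{0<f\le1}\{\Delta f+\beta\sigma^2y^2/f\}$$
is convex in $y$, because it is a partial infimum of a jointly convex function. Jensen's inequality gives $\mathbb E\,\psi(1+sZ)+\beta\sigma^2s^2\ge\psi(1)$ for every $s$. Hence $\Gamma=\Gamma^\circ$ when $v\ge\sigma^2a^2$. ∎
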